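# A Short Proof of Privacy for Top-k Selection on a Restricted Domain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carvalho and Wang consider running an $(\varepsilon_M,\delta_M)$-differentially private top-$k$ mechanism on only the $\bar k$ highest-scoring elements of a dataset. Their main theorem says that the result is $(\varepsilon_M,\delta_M+\delta_R)$-private, where $\delta_R$ bounds the probability of returning an element missing from a neighboring dataset's top-$\bar k$. We derive this guarantee from one chain of three inequalities between scores. The proof covers real scores, arbitrary ties, and known or unknown contribution bounds, and it drops their assumption that selection probabilities are monotonic. The same argument proves the privacy of their constructive framework without induction. We make explicit two conventions about what a score-based mechanism is, and show that the statement is false if either is simply omitted.

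## KEYWORDS

Differential privacy, top-k selection, restricted domain, relabeling

## 1 INTRODUCTION

A database can usually report its $\bar k$ highest scores much faster than it can report all of them. It is therefore attractive to perform top-$k$ selection with Differential Privacy (DP) [6] on this *restricted domain* [5]. The difficulty is that one user can change which elements belong to it, whereas the guarantee of a traditional mechanism compares two runs on the same elements.

Carvalho and Wang [2, Theorem 1] address this difficulty for a black-box mechanism. Their proof first changes the domain while keeping the dataset, and controls the effect by an argument about monotonic selection probabilities. It then changes the dataset while keeping the domain.

We avoid the first comparison. When a user is added, give each element that enters the top-$\bar k$ the old score of an element that leaves. This merely renames the old input, and every score of the renamed input lies between the old and new score of its element. The privacy of the mechanism then applies directly.

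Our contributions are as follows:

- **Main theorem** (Section 4): We prove Theorem 1 of [2] with the same parameters and with no monotonicity assumption on the mechanism.
- **Constructive framework** (Section 5): We prove Theorem 2 of [2] by the same argument.
- **Analysis of the assumptions** (Section 6): We read "mechanism" as a rule that treats elements according to their scores rather than their names, and whose privacy holds for every score function of the permitted sensitivity. The mechanisms used in [2] are of this kind, but the definition there does not say so. We give a counterexample to the theorem without each convention. For integer scores we show that the second can be dropped.

## 2 RELATED WORK

Durfee and Rogers [5] introduced the restricted domain setting and analyzed mechanisms with Gumbel and Laplace noise. We take two ideas from them, as does [2]: outcomes that are impossible on a neighbor are charged to $\delta$, and an element that can leave the top-$\bar k$ scores within 1 of the $(\bar k+1)$th score.

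The closest earlier technique is the relabeling used for particular noisy histograms. In his analysis of the Gaussian mechanism of Cardoso and Rogers [1], Rogers [10, Theorem 8] gives common labels to the elements on which two restricted domains differ. He attributes to Rogers et al. [11, Lemma 6.4] the fact that this preserves sensitivity. The relabeling idea is theirs, and our Lemma 1 is a version of that fact, proved here from scratch. The analysis in [10] aims at concentrated DP, and continues by conditioning the noise and applying a divergence bound for strongly log-concave distributions. We observe that for the theorem of [2], relabeling suffices without any information about the noise.

Other approaches search for a large gap between scores [3], or first discover a domain privately and then run a known-domain mechanism on it [4]. They do not give a guarantee for a black box run on the exact top-$\bar k$. The only earlier argument we know for that guarantee is the one in [2], which we discuss in Section 6.1.

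## 3 PRELIMINARIES

The full domain is $[d]=\{1,\dots,d\}$, and $k\le\bar k\le d$. Two datasets are *neighbors* if one is obtained from the other by adding a user.

**Definition 3.1** (Differential privacy [6])**.** *For random outcomes $X$ and $Y$, write $X\approx_{\varepsilon,\delta}Y$ if every set $O$ of outcomes satisfies*
$$\Pr[X\in O]\le e^{\varepsilon}\Pr[Y\in O]+\delta,$$
*and likewise with $X$ and $Y$ exchanged. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathcal A(D)\approx_{\varepsilon,\delta}\mathcal A(D')$ for all neighbors $D,D'$.*

For score vectors $u,v\in\mathbb R^I$ on a domain $I\subseteq[d]$, write $u\preceq v$ if
$$0\le v_i-u_i\le 1\ \text{ for all } i\in I,\qquad\text{and}\qquad\sum_{i\in I}(v_i-u_i)\le\Delta .$$
Here $\Delta$ bounds a user's total contribution, with $\Delta=\infty$ if no bound is known. A real-valued score function $f$ is *admissible* if $f(\cdot,D)\preceq f(\cdot,D')$ whenever $D'$ is $D$ with a user added. As in [2], $f$ is always assumed admissible.

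A *mechanism* $\mathcal M$ maps a score vector $u\in\mathbb R^I$ to a random *outcome*. This is a set or list of at most $k$ elements of $I$, possibly followed by a stop symbol $\perp$. We write $\mathcal M_f(D,I)$ for $\mathcal M$ run on $f(\cdot,D)|_I$.

**Definition 3.2** (Traditional mechanism)**.** *We call $\mathcal M$ a traditional $(\varepsilon_M,\delta_M)$-DP mechanism if:*

*(i) renaming the input elements by a bijection renames the output in the same way, in distribution; and*

*(ii) $\mathcal M(u)\approx_{\varepsilon_M,\delta_M}\mathcal M(v)$ whenever $u\preceq v$.*

Property (i) is used implicitly in [2], whose Equation (3) compares runs on different elements through their scores alone.

Property (ii) is the fixed-domain privacy assumed in [2, Lemma 1], understood to hold for every admissible $f$. The two formulations are equivalent. Indeed, any pair $u\preceq v$ arises from the admissible function that equals $u$ on the empty dataset and $v$ on all others, with score zero outside $I$.

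## 4 THEORETICAL RESULTS

### 4.1 Main Theorem

Let $I_D$ be the set of $\bar k$ elements with the highest scores on $D$, with ties broken by any rule.

**Definition 4.1.** *For neighbors $D,D'$, an outcome is **stable** if all its elements lie in $I_D\cap I_{D'}$, and **unstable** otherwise.*

**Theorem 1** (Main theorem of [2])**.** *Let $\mathcal M$ be a traditional $(\varepsilon_M,\delta_M)$-DP mechanism. Suppose that for every $D$ and every neighbor $D'$, the outcome $\mathcal M_f(D,I_D)$ is unstable with probability at most $\delta_R$. Then $D\mapsto\mathcal M_f(D,I_D)$ is $(\varepsilon_M,\delta_M+\delta_R)$-DP.*

The hypothesis concerns one neighbor at a time. In particular, it holds if $\delta_R$ bounds the probability of being unstable for at least one neighbor.

### 4.2 Proof of Theorem 1

Let $D'$ be $D$ with a user added, and put
$$x=f(\cdot,D),\qquad y=f(\cdot,D'),\qquad I=I_D,\qquad I'=I_{D'}.$$
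Since $|I|=|I'|$, we can pair the leaving elements $i\in I\setminus I'$ with the entering elements $j\in I'\setminus I$. Rename each leaving element as its partner. This turns $x|_I$ into a vector $z\in\mathbb R^{I'}$, with $z_j=x_i$ for each pair and $z=x$ on $I\cap I'$.

**Lemma 1.** $z\preceq y|_{I'}$.

*Proof.* For each pair $(i,j)$,
$$x_j\le x_i\le y_i\le y_j, \tag{1}$$
because $i$ outranks $j$ on $D$, adding a user lowers no score, and $j$ outranks $i$ on $D'$. Hence $x\le z\le y$ on $I'$, and the claim follows from $x\preceq y$. □

*Proof of Theorem 1.* Let $X=\mathcal M(x|_I)$, $Z=\mathcal M(z)$ and $Y=\mathcal M(y|_{I'})$. Then:

- **(a)** $X$ and $Z$ give each stable outcome the same probability, by (i), since the renaming fixes such outcomes.
- **(b)** $Z\approx_{\varepsilon_M,\delta_M}Y$, by (ii) and Lemma 1.
- **(c)** Each of $X$ and $Y$ is unstable with probability at most $\delta_R$, by hypothesis.

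Let $O$ be any set of outcomes, and let $E$ be its stable part. By (c), and then by (a) and (b),
$$\Pr[X\in O]\le\Pr[X\in E]+\delta_R\le e^{\varepsilon_M}\Pr[Y\in E]+\delta_M+\delta_R. \tag{2}$$
The same holds with $X$ and $Y$ exchanged, because (b) is symmetric. Since $E\subseteq O$, the theorem follows. □

## 5 PRACTICAL CONSTRUCTION

Carvalho and Wang enforce the bound $\delta_R$ by testing each selected element against a noisy threshold. We show that the argument above also covers this construction.

### 5.1 Constructive Framework

Assume $\bar k<d$. Fix $\varepsilon_R>0$ and $\delta_q\in(0,1]$ with $\frac14\delta_q(3+\ln(1/\delta_q))\le\delta_R$. Put $b=2/\varepsilon_R$ and $T=b\ln(1/\delta_q)$. If $\mathcal M$ returns an unordered set, we list it in uniformly random order, which preserves Definition 3.2.

> **Algorithm 1** $\mathcal F(u,c)$: the framework of [2]
>
> **Input:** Score vector $u$ and cutoff $c$.
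>
> **STEP 1:** Draw the list $(s_1,\dots,s_m)$ from $\mathcal M(u)$.
>
> **STEP 2:** Draw independent $\rho,\nu_1,\dots,\nu_m\sim\mathrm{Lap}(b)$, and set $q_t=u_{s_t}-c-1$. For $t=1,\dots,m$, output $s_t$ if $q_t+\nu_t>T+\rho$. Otherwise output $\perp$ and halt.

**Theorem 2** (Constructive framework of [2])**.** *Let $\mathcal M$ be a traditional $(\varepsilon_M,\delta_M)$-DP mechanism. Algorithm 1, run on $u=f(\cdot,D)|_{I_D}$ with $c$ equal to the $(\bar k+1)$th highest score on $D$, is $(\varepsilon_M+\varepsilon_R,\delta_M+\delta_R)$-DP.*

### 5.2 Proof of Theorem 2

We use the standard noise shift for the Sparse Vector Technique [7]. We write it out because, for real scores, the queries $q_t$ need not all move in the same direction. Let $N(q)$ be the number of tests that STEP 2 passes on the queries $q\in\mathbb R^m$.

**Lemma 2.** *If $\gamma\in[0,1]$ and $-\gamma\le q'_t-q_t\le1-\gamma$ for all $t$, then $N(q)\approx_{\varepsilon_R,0}N(q')$.*

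*Proof.* Fix $n$, and take noise values for which $N(q)=n$. Lower $\rho$ by $\gamma$ and, if $n<m$, lower $\nu_{n+1}$ by 1. On $q'$, the first $n$ tests then pass and the next, if any, fails. This translation changes the noise density by a factor of at most $e^{2/b}=e^{\varepsilon_R}$. So $\Pr[N(q)=n]\le e^{\varepsilon_R}\Pr[N(q')=n]$. For the reverse bound, exchange $q$ and $q'$ and replace $\gamma$ by $1-\gamma$. □

*Proof of Theorem 2.* Keep the notation of Section 4.2, and let $c,c'$ be the cutoffs on $D,D'$. Set
$$X=\mathcal F(x|_I,c),\qquad Z=\mathcal F(z,c),\qquad Y=\mathcal F(y|_{I'},c').$$
By the calculation (2), it suffices to check (a), (b) and (c), with $\varepsilon_M+\varepsilon_R$ in place of $\varepsilon_M$.

**(a)** Both steps commute with renaming, so $X$ and $Z$ agree on stable outcomes.

**(b)** Since $x\le y\le x+1$, we have $\gamma:=c'-c\in[0,1]$. For a fixed list $s$, Lemma 1 shows that each query of $Y$ minus the corresponding query of $Z$ lies in $[-\gamma,1-\gamma]$. Thus Lemma 2 applies.

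It remains to compose the two steps. Let $g(s)$ and $g'(s)$ be the probabilities of an outcome in $O$, given the list $s$, in the runs $Z$ and $Y$. Then $g\le\varphi:=\min(1,e^{\varepsilon_R}g')$. Applying (ii) to the sets $\{\varphi>r\}$ and integrating over $r\in[0,1]$ gives
$$\Pr[Z\in O]\le\mathbb E\,\varphi(\mathcal M(z))\le e^{\varepsilon_M}\,\mathbb E\,\varphi(\mathcal M(y|_{I'}))+\delta_M\le e^{\varepsilon_M+\varepsilon_R}\Pr[Y\in O]+\delta_M .$$
The reverse bound is symmetric.

**(c)** For each pair $(i,j)$, we have $j\notin I$ and $i\notin I'$. So (1) gives
$$x_i\le y_j\le x_j+1\le c+1\qquad\text{and}\qquad y_j\le x_j+1\le y_i+1\le c'+1.$$
Hence, in both $X$ and $Y$, every selected element outside $I\cap I'$ has a query at most 0.

Condition on the list from STEP 1. An unstable outcome requires the *first* such element on the list, say $s_t$, to pass its test. The difference $\nu_t-\rho$ has density $\frac1{4b}(1+|r|/b)e^{-|r|/b}$, so this has probability at most
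$$\Pr[\nu_t-\rho>T]=\tfrac14(2+T/b)e^{-T/b}=\tfrac14\delta_q\bigl(2+\ln(1/\delta_q)\bigr)\le\delta_R.\qquad\square$$

## 6 ANALYSIS OF THE ASSUMPTIONS

The proofs above do not depend on this section. Its purpose is to relate Definition 3.2 to the literal wording of [2].

### 6.1 Comparison to Previous Work

In [2], the probability of returning an element is assumed to increase with its own score. From this, by comparing competing elements and taking complements, the authors argue that
$$\Pr[\mathcal M_f(D,I)\in E]\le\Pr[\mathcal M_f(D,I')\in E] \tag{3}$$
when $E$ is the set of *all* stable outcomes. Their Theorem 1 then uses the resulting bound for *subsets* of the stable outcomes, to which the complement argument does not extend.

Our proof replaces this part by the identity (a), which holds outcome by outcome. In Theorem 2, looking at the first unstable element replaces their induction on the output size.

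### 6.2 Neither Convention Can Simply Be Omitted

Take $d=3$, $k=1$ and $\bar k=2$. Let the scores be $(20,\frac12,0)$ on the empty dataset and $(20,\frac12,1)$ on every other dataset. Put $w(t)=1/(1+(3/2)^{10-t})$. On input $u\in\mathbb R^I$, return $\{i\}$ with probability $h_iw(u_i)/3$ for each $i\in I$, and return $\emptyset$ with the remaining probability. Consider two choices of $h_i\in\{\frac12,1\}$:

- **Mechanism A:** $h_i=1$ exactly when $2\in I\setminus\{i\}$.
- **Mechanism B:** $h_i=1$ exactly when some element of $I\setminus\{i\}$ has score $\frac12$.

In both, the probability of returning $i$ strictly increases with $u_i$, as [2] requires.

Moving $t$ by at most 1 changes $w(t)$ and $1-w(t)$ by factors of at most $3/2$. For fixed $h$, the same is therefore true of every outcome probability, since
$$\Pr[\emptyset]=\Bigl(1-\sum_i h_i/3\Bigr)+\sum_i h_i\bigl(1-w(u_i)\bigr)/3 .$$
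So A satisfies (ii) with parameters $(\ln\frac32,0)$. Mechanism B satisfies (i), and it coincides with A on the scores produced by $f$. Thus, for this $f$, both are $(\ln\frac32,0)$-DP on every fixed domain.

The restricted domain is $\{1,2\}$ on the empty dataset and $\{1,3\}$ otherwise. Unstable outcomes have probability at most $w(1)/3<0.01$. Yet the outcome $\{1\}$ has probability $w(20)/3$ on the empty dataset and $w(20)/6$ on its neighbors, and
$$\frac{w(20)}3-\frac32\cdot\frac{w(20)}6=\frac{w(20)}{12}>0.08 .$$
Neither restricted mechanism is $(\ln\frac32,0.01)$-DP. Thus A shows that (i) cannot be omitted, and B shows that (ii) cannot in general be weakened to privacy for a single $f$.

### 6.3 Privacy for a Single Score Function

Privacy for a single $f$ does suffice in two cases. The first includes the counts used in the experiments of [2]. The second is the stronger form of monotonicity under which the argument of [2] goes through.

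**Theorem 3.** *Suppose that $\mathcal M$ satisfies (i) and that, for the given $f$, $\mathcal M_f(\cdot,J)$ is $(\varepsilon_M,\delta_M)$-DP on every fixed domain $J$. Then Theorem 1 holds without (ii) if either:*

1. *$f$ is integer-valued; or*
2. *raising an element's score never increases the probability of any outcome that omits that element.*

*Proof.* By (2), we only need the $(\varepsilon_M,\delta_M)$ inequalities between $X$ and $Y$ on sets $E$ of stable outcomes.

In the first case, (1) and $y_j\le x_j+1$ force $x_j=x_i$ or $y_i=y_j$ in each pair. Form $J$ from $I\cap I'$ by adding, from each pair, $j$ if $x_j=x_i$ and $i$ otherwise. Then $x|_J$ is a renaming of $x|_I$, and $y|_J$ is a renaming of $y|_{I'}$. Both renamings fix $I\cap I'$, so privacy on $J$ gives the required inequalities.

In the second case we follow [2]. We have $z\ge x|_{I'}$, with equality on $I\cap I'$. Together with (a), this gives (3) for every $E$, and privacy on $I'$ gives the required inequality. This reasoning does not depend on which dataset has the extra user, so it covers both directions. □

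## 7 APPLICATIONS

Adding independent, identically distributed continuous noise to the scores and selecting the largest commutes with renaming. So does Permute-and-Flip [8]. The privacy analyses of Gumbel top-$k$ [5], Oneshot Laplace [9] and Permute-and-Flip use only bounds on the changes in the scores. Each therefore satisfies Definition 3.2 with its usual parameters, and Theorem 2 applies to it. In particular, this covers `RestrictedGumbel` from [2].

For known $\Delta$, the relation $u\preceq v$ implies $\|v-u\|_2\le\sqrt\Delta$. Hence Gaussian noise calibrated to this sensitivity also satisfies Definition 3.2, which covers `RestrictedNormal` from [2].

## 8 CONCLUSION

After leaving elements are renamed as entering ones, the top-$\bar k$ scores of neighboring datasets are neighboring inputs on a common domain. Stable outcomes are unaffected by the renaming, and the other outcomes cost $\delta_R$. This proves both privacy theorems of Carvalho and Wang with their original parameters.
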